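# Robust Minmax in Polymatrix Games: A Classification by Dynkin Diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a zero-sum polymatrix game, the marginals of every correlated equilibrium form a Nash equilibrium. We ask when this collapse survives all small changes of the payoffs on the edges, zero-sum or not. It does so for almost every zero-sum game on a connected network, whatever the strategy sets, if and only if the network belongs to one of four infinite families of trees or is one of twelve exceptional trees. The list comes from Gabriel's theorem on quiver representations. We also characterize robust collapse among all polymatrix games with a regular equilibrium. Finally, we prove a sharp bound: outside a null set of games, collapse allows $k\ge2$ pairwise adjacent players to randomize only if one of them uses more than $2^{k-2}$ strategies.

## 1. Introduction.

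The minmax theorem predicts more than a Nash equilibrium. Almost every two-person zero-sum game has only one *correlated* equilibrium, so the players act independently even when they could coordinate (Forges [9]; see Viossat [22]). Each player expects to receive the value of the game, whatever she has been recommended to play (Aumann and Drèze [1]). And the prediction does not require the payoffs to add up to exactly zero, because all nearby games also have a unique correlated equilibrium (Nitzan [19], Viossat [22]). The last property matters, since a game that is zero-sum in money is seldom exactly zero-sum in utility.

Cai, Candogan, Daskalakis, and Papadimitriou [6], following Bregman and Fokin [5], Daskalakis and Papadimitriou [8], and Cai and Daskalakis [7], extend the minmax theorem to *zero-sum polymatrix games*. Here the players are the nodes of a network, each edge carries a two-person game, and the total payoff is always zero. They prove that these games *collapse*: the marginals of any correlated equilibrium, even a coarse one, form a Nash equilibrium. They close by asking for larger classes of games with a minmax theorem, and for an understanding of the games equivalent to theirs.

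Collapse is a natural meaning to give to "a minmax theorem." In a polymatrix game that collapses, an exact Nash equilibrium can be computed in polynomial time (Jiang and Leyton-Brown [15]). Moreover, the average strategies of players who learn without internal regret approach the set of Nash equilibria (Foster and Vohra [10], Hart and Mas-Colell [13]). Call a game *robust* if all nearby polymatrix games on the same network collapse.

In this paper we find all connected networks on which, for every choice of strategy sets, almost every zero-sum game is robust (Theorem 1). They are the paths, the stars, the paths that fork at one end, the paths that fork at both ends *with the forks an even distance apart*, and twelve other trees. The same list results if we ask instead for either of the first two properties above, that is, for independence of neighbors or for a value conditional on the recommendation.

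Behind the list is a characterization of all robust polymatrix games with a regular equilibrium (Theorem 2). Up to a null set, these are all the polymatrix games that collapse. Each of them becomes zero-sum on the support of its equilibrium once every player's payoffs are transformed by the generator of a Markov chain on her own strategies. This relation is broader than strategic equivalence in the sense of Moulin and Vial [16].

EXAMPLE 1. Consider rock-paper-scissors on any network. In each of her matches, player $i$ gains $\alpha_i>0$ from a win, nothing from a draw, and loses $\beta_i>0$ from a defeat. Three points for a win and one for a draw corresponds to $\alpha_i=2$, $\beta_i=1$. In that case no positive rescaling, and no addition of terms that depend on a single strategy, makes an edge zero-sum. Indeed, both players prefer a uniformly random decisive outcome to a uniformly random draw, although the marginals are the same.

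Now set $\kappa_i=\alpha_i^2+\alpha_i\beta_i+\beta_i^2$. Let player $i$ move from her current strategy to the one that beats it at rate $\beta_i/\kappa_i$, and to the one that it beats at rate $\alpha_i/\kappa_i$. Her payoff from a match then changes at rate $-1$, $0$, or $1$ according as she is winning, drawing, or losing. These rates of change form a zero-sum game, and the argument of Lemma 3 below shows that the original game collapses.

Robust games also exist on networks outside the list, but where the network is dense they require a doubling of support sizes. If $k\ge2$ pairwise adjacent players randomize in a regular equilibrium of a robust game, then one of them uses at least $2^{k-2}+1$ strategies, and this is best possible (§5).

The closest earlier result is Viossat's theorem that the games with a unique correlated equilibrium form an open set [22]. It does not apply once three players randomize in a regular equilibrium, since the correlated equilibrium is then never unique (Rudov, Sandomirskiy, and Yariv [20]). The Markov chains that we use are the dual vectors of Hart and Schmeidler [14] and Nau and McCardle [18]. Our Lemma 4 adapts Myerson's dual reduction [17], in the manner of [22]. Invertibility of skew-symmetric payoff matrices has been used to study uniqueness by Geiger, Knebel, and Frey [12] and Bailey [2]. The dimension count in Lemma 6 is a version of Tits's argument for quivers (see [4]), and the words "stress" and "rigid" are borrowed from the theory of bar frameworks.

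## 2. The main result.

Throughout, $G=(V,E)$ is a finite connected simple graph with at least one edge, and $i\sim j$ means $[i,j]\in E$. A *polymatrix game* on $G$ gives each player $i$ a finite strategy set $S_i$ and, for each $j\sim i$, a function $p^{ij}:S_i\times S_j\to\mathbb R$. Her payoff is $p_i(\bar s)=\sum_{j\sim i}p^{ij}(s_i,s_j)$, extended to mixed strategies by taking expectations.

For fixed strategy sets, these games form a Euclidean space $\mathcal P$. The *zero-sum* games, for which $\sum_ip_i\equiv0$, form a subspace $\mathcal Z$. "Almost every" refers to Lebesgue measure on the space in question.

For a distribution $z$ over pure profiles and $r,t\in S_i$, let
$$h_i^{r,t}(z)=\sum_{\bar s:\,s_i=r}z(\bar s)\,\big[p_i(\bar s)-p_i(t,\bar s_{-i})\big].$$
Then $z$ is a *correlated equilibrium* if all these numbers are nonnegative. We identify a mixed strategy profile with its product distribution.

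DEFINITION 1. A game *collapses* if the marginals of each of its correlated equilibria form a Nash equilibrium. It is *robust* if every game in some neighborhood of it in $\mathcal P$ collapses. It *has interim values* if there are numbers $w_i$ such that $\mathbb E_z[p_i\mid s_i=r]=w_i$ for every correlated equilibrium $z$, every player $i$, and every $r$ that has positive probability under $z$.

DEFINITION 2. The *link graph* $L(G)$ is the multigraph with node set $E$ defined as follows. For every edge $e=[i,j]$, every edge $f\ne e$ at $i$, and every edge $g\ne e$ at $j$, it has one link joining $f$ and $g$.

The *Dynkin diagrams* are the paths $\mathsf A_n$, together with the trees formed by three arms that meet at one node and have lengths $(1,1,n-3)$, $(1,2,2)$, $(1,2,3)$, or $(1,2,4)$. These trees are called $\mathsf D_n$, $\mathsf E_6$, $\mathsf E_7$, and $\mathsf E_8$.

We write $\langle a_1,\dots,a_{k-1}\rangle$ for the tree obtained from a path $v_0,\dots,v_k$ by attaching $a_t$ new leaves to $v_t$. The new edges are called *legs*.

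THEOREM 1. *The following are equivalent for a connected network $G$.*

(i) *For all strategy sets, almost every zero-sum game on $G$ is robust.*

(ii) *For all strategy sets, in almost every zero-sum game on $G$, any two neighbors play independently in every correlated equilibrium.*

(iii) *For all strategy sets, almost every zero-sum game on $G$ has interim values.*

(iv) *Every component of $L(G)$ is a Dynkin diagram.*

(v) *$G$ is a path, a star, a tree $\langle1,0,\dots,0\rangle$, a tree $\langle1,0,\dots,0,1\rangle$ with an odd number of zeros, or one of the twelve trees in Table 1.*

| $G$ | $L(G)$ | $G$ | $L(G)$ |
|---|---|---|---|
| ⟨2,0⟩ | $\mathsf D_4+\mathsf A_1$ | ⟨0,1,0⟩ | $\mathsf A_5$ |
| ⟨2,0,0⟩ | $\mathsf D_4+\mathsf A_2$ | ⟨0,1,0,0⟩ | $\mathsf A_6$ |
| ⟨2,0,1⟩ | $\mathsf D_4+\mathsf A_3$ | ⟨0,1,0,0,0⟩ | $\mathsf D_7$ |
| ⟨2,0,2⟩ | $\mathsf D_4+\mathsf D_4$ | ⟨0,1,0,0,0,0⟩ | $\mathsf D_8$ |
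| ⟨1,0,1,0⟩ | $\mathsf D_7$ | ⟨0,0,1,0,0⟩ | $\mathsf A_7$ |
| ⟨1,0,1,0,0⟩ | $\mathsf D_8$ | ⟨0,0,1,0,0,0⟩ | $\mathsf E_8$ |

TABLE 1. The twelve exceptional networks and their link graphs.

We settle the combinatorial part of the theorem here. The remaining equivalences are proved in §4.

*Proof that (iv) and (v) are equivalent.* Assume (iv). The edges of a cycle of length $\ell$ in $G$ would be $\ell$ nodes of $L(G)$ spanning at least $\ell$ links, so $G$ is a tree. Three paths of length two that leave a node through different edges would produce a hexagon in $L(G)$. Hence $G=\langle a_1,\dots,a_{k-1}\rangle$, where $v_0,\dots,v_k$ is a longest path. If $k\le2$, then $G$ is a star and $L(G)$ has no links. So let $k\ge3$.

Write $e_t=[v_{t-1},v_t]$. The links between $e_t$ and $e_{t+2}$ form two paths, one for each parity of $t$. A leg at $v_t$ is linked to $e_{t-1}$ and $e_{t+2}$, when these exist, and to the legs at $v_{t\pm1}$. Legs at two consecutive nodes would create a 4-cycle, so they do not occur.

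Call a leg at $v_t$ *inner* if $2\le t\le k-2$. An inner leg connects the two paths, so there is at most one. Up to reversing the path, three cases remain.

*There is no inner leg.* The legs at $v_1$ hang from $e_3$, and those at $v_{k-1}$ hang from $e_{k-2}$.

- For $k=3$, we obtain $\langle a,0\rangle$ with $a\le2$.
- For $k=4$, the link graph consists of two stars, and we obtain $\langle a,0,b\rangle$ with $b\le a\le2$.
- For $k\ge5$, both $e_3$ and $e_{k-2}$ are interior nodes of their paths. Thus $a_1,a_{k-1}\le1$, and both can equal one only if $e_3$ and $e_{k-2}$ lie on different paths, that is, if $k$ is even. Every component is then of type $\mathsf A$ or $\mathsf D$.

*There is an inner leg at $v_t$, and $a_1\ge1$.* Then $t\ge3$, the link graph is connected, and $e_3$ is a branch node. It must be the only branch node, and it must have degree three. So $a_1=1$. Also $t=3$, since otherwise $e_{t-1}$ is a second branch node or has degree four. Next, $k\le6$, since otherwise $e_5$ branches. Finally $a_{k-1}=0$: for $k=5$ because $v_3$ has a leg, and for $k=6$ because $e_4$ would branch. This leaves $\langle1,0,1,0\rangle$ and $\langle1,0,1,0,0\rangle$.

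*The only leg is an inner leg at $v_t$, with $t\le k-t$.* If $t\ge4$, then both $e_{t-1}$ and $e_{t+2}$ branch. So $t\in\{2,3\}$. For either value, $k\ge8$ makes $L(G)$ contain three arms of lengths $(1,2,5)$. Hence $k\le7$, which gives the six trees on the right of Table 1.

This proves (v). Conversely, the link graphs of the four families were described above, and those of the exceptional trees are as shown in the table. Q.E.D.

## 3. Properties of robust games.

The games in this section need not be zero-sum.

**Regular equilibria.** Fix nonempty sets $T_i\subseteq S_i$ and let $T=\prod_iT_i$. Let $U_i\subset\mathbb R^{T_i}$ consist of the vectors whose entries sum to zero, and let $\Pi_i$ be the orthogonal projection onto $U_i$. The vector $d$ with $d_i=\dim U_i=|T_i|-1$ is the *pattern* of $T$.

Let $P^{ij}$ be the matrix of $p^{ij}$ on $T_i\times T_j$, and put $A_{ij}=\Pi_iP^{ij}\Pi_j$. These are the blocks of an operator $A$ on $\bigoplus_iU_i$, with $A_{ij}=0$ unless $i\sim j$. We call any operator with this block structure an *interaction matrix* of pattern $d$.

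A Nash equilibrium $x$ with supports $T_i$ is *regular* if no strategy outside $T_i$ is a best response for any player $i$, and $A$ is invertible. We use three consequences.

- The profile $x$ is the only profile $y$ on $T$ at which each player $i$ is indifferent among the strategies in $T_i$, because such a profile satisfies $A(y-x)=0$.
- Hence $x$ is an isolated Nash equilibrium.
- Solving the indifference equations shows that each nearby game has a regular equilibrium with the same supports, and that it depends continuously on the game.

For the rest of this section, $x$ is a regular equilibrium with supports $T_i$.

DEFINITION 3. A *stress* of $A$ is a family of linear maps $C_{ij}:U_j\to U_i$, for $i\sim j$, such that $C_{ji}=C_{ij}^\top$ and
$$\sum_{j\sim i}A_{ij}C_{ji}=0\qquad\text{for all }i.$$
We regard $C_{ij}$ as a $T_i\times T_j$ matrix with zero row and column sums. We say that $A$ is *rigid* if its only stress is zero.

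For a family $K$ of linear maps $K_i:U_i\to U_i$, define
$$\Phi_A(K)=\big(K_iA_{ij}+A_{ji}^\top K_j^\top\big)_{[i,j]\in E},$$
where each edge is listed once. The trace inner product of $\Phi_A(K)$ with $(C_{ij})_{[i,j]\in E}$ equals $\sum_i\operatorname{tr}\big(K_i\sum_{j\sim i}A_{ij}C_{ji}\big)$. So the stresses form the orthogonal complement of the image of $\Phi_A$. In particular, *$A$ is rigid if and only if $\Phi_A$ is onto.*

**Certificates.** A system of *rates* consists of numbers $\lambda_i(r,t)\ge0$ for all $i$ and all distinct $r,t\in S_i$. Its *gain* at a pure profile is
$$\Gamma_\lambda(\bar s)=\sum_i\sum_{t\ne s_i}\lambda_i(s_i,t)\,\big[p_i(t,\bar s_{-i})-p_i(\bar s)\big].$$
For every distribution $z$,
$$\mathbb E_z\Gamma_\lambda=-\sum_i\sum_{r\ne t}\lambda_i(r,t)\,h_i^{r,t}(z).\tag{1}$$

DEFINITION 4. A *certificate* is a system of rates such that $\lambda_i(r,t)>0$ for all distinct $r,t\in T_i$, and such that $\Gamma_\lambda$ is zero on $T$ and positive outside $T$.

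THEOREM 2. *For a polymatrix game with a regular equilibrium $x$, the following are equivalent.*

(a) *The game is robust.*

(b) *In every correlated equilibrium, the joint distribution of any two neighbors $i,j$ is $x_ix_j^\top$.*

(c) *The game has a certificate, and $A$ is rigid.*

We need four lemmas. For a distribution $z$ with marginals $x$, let $z_{ij}$ be the joint distribution of $(s_i,s_j)$. We call the matrices $z_{ij}-x_ix_j^\top$, for $i\sim j$, the *covariances* of $z$.

LEMMA 1. *Let $z$ have marginals $x$. Its covariances form a stress if and only if $h_i^{r,t}(z)=0$ for all $i$ and all $r,t\in T_i$. Moreover, some positive multiple of any stress is the family of covariances of a correlated equilibrium with marginals $x$.*

PROOF. Let $C_{ij}$ be the covariances, and let $\delta_r$ denote a unit vector. Since player $i$ is indifferent on $T_i$ against $x$,
$$h_i^{r,t}(z)=(\delta_r-\delta_t)^\top\sum_{j\sim i}P^{ij}z_{ji}\,\delta_r=(\delta_r-\delta_t)^\top\Big(\sum_{j\sim i}A_{ij}C_{ji}\Big)\delta_r .$$
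These numbers all vanish exactly when each column of $\sum_jA_{ij}C_{ji}$ is constant. The columns lie in $U_i$, so this means that they are zero.

Given a stress $C$, put $c_{ij}(r,s)=C_{ij}(r,s)/(x_i^rx_j^s)$, and define on $T$
$$z(\bar s)=\Big(1+\varepsilon\sum_{[i,j]\in E}c_{ij}(s_i,s_j)\Big)\prod_ix_i^{s_i}.$$
Each $c_{ij}$ has mean zero under $x$ in either argument. So for small $\varepsilon>0$ this is a distribution with marginals $x$ and covariances $\varepsilon C$. The constraints with $r,t\in T_i$ hold by the first part. Those with $r\in T_i$ and $t\notin T_i$ are strict at $\varepsilon=0$, and those with $r\notin T_i$ are trivial. Q.E.D.

Suppose that $\Gamma_\lambda\ge0$ everywhere. Taking $z=x$ in (1) shows that $\Gamma_\lambda=0$ on $T$, and that $\lambda_i(r,t)=0$ whenever $r\in T_i$ and $t\notin T_i$. The rates therefore define a continuous-time Markov chain on each $T_i$. Its generator $Q_i$ has off-diagonal entries $\lambda_i(r,t)$ and zero row sums, and
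$$\Gamma_\lambda(\bar s)=\sum_i\sum_{j\sim i}(Q_iP^{ij})(s_i,s_j)\qquad\text{for }\bar s\in T.\tag{2}$$

LEMMA 2. *Let $Q_i$ be any $T_i\times T_i$ matrices with zero row sums, and let $K_i$ be the restriction of $\Pi_iQ_i$ to $U_i$. The right side of (2) vanishes on $T$ if and only if $x_i^\top Q_i=0$ for all $i$ and $\Phi_A(K)=0$. In that case*
$$Q_i=(I-\mathbf 1x_i^\top)K_i\Pi_i.\tag{3}$$

PROOF. The vector $\sum_jP^{ij}x_j$ is constant, and $Q_i=Q_i\Pi_i$. So the expectation of the right side of (2) at a mixed profile $x+u$ on $T$ is
$$\sum_ix_i^\top Q_i(Au)_i+\sum_{[i,j]\in E}u_i^\top\big(K_iA_{ij}+A_{ji}^\top K_j^\top\big)u_j .$$
This polynomial in $u$ vanishes identically if and only if its linear and quadratic parts do. Since $A$ is onto and $Q_i\mathbf 1=0$, the linear part vanishes if and only if every $x_i^\top Q_i$ is zero. The quadratic part vanishes if and only if $\Phi_A(K)=0$. Equation (3) follows from $(I-\mathbf 1x_i^\top)\Pi_i=I-\mathbf 1x_i^\top$. Q.E.D.

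LEMMA 3. *If the game has a certificate, then every correlated equilibrium has marginals $x$.*

PROOF. Let $z$ be a correlated equilibrium with marginals $y$. The left side of (1) is nonnegative and the right side is nonpositive, so both vanish. Thus $z$ is supported on $T$, and $h_i^{r,t}(z)=0$ for $r,t\in T_i$. Because the game is polymatrix, summing over $r$ gives $p_i(t,y_{-i})=\mathbb E_zp_i$ for every $t\in T_i$. Each player is therefore indifferent on $T_i$ against $y$, and so $y=x$. Q.E.D.

LEMMA 4. *Suppose that the game collapses. Then every correlated equilibrium has marginals $x$. Moreover, there are rates $\lambda$ and a correlated equilibrium $z^*$ such that:*

- *$\Gamma_\lambda$ is zero on $T$ and positive outside $T$;*
- *$\lambda_i(r,t)+h_i^{r,t}(z^*)>0$ for all $i$ and all distinct $r,t\in S_i$;*
- *each $Q_i$ is irreducible, with stationary distribution $x_i$.*

PROOF. Suppose that a correlated equilibrium has marginals $y$. Mixing it with $x$ shows that the whole segment from $x$ to $y$ consists of Nash equilibria. Since $x$ is isolated, $y=x$.

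By Tucker's theorem [21], for every real matrix $M$ there are $z,\lambda\ge0$ with $Mz\ge0$ and $M^\top\lambda\le0$ such that $\lambda+Mz$ and $z-M^\top\lambda$ are strictly positive. Apply it to the matrix of the linear forms $h_i^{r,t}$, $r\ne t$, for which $-M^\top\lambda=\Gamma_\lambda$. Since $\Gamma_\lambda\ge0$, it vanishes on $T$. So $z$ is positive on $T$, and it normalizes to a correlated equilibrium $z^*$. The marginals of $z^*$ are $x$, so $z^*$ vanishes outside $T$, and $\Gamma_\lambda$ is positive there. Lemma 2 gives $x_i^\top Q_i=0$.

It remains to prove irreducibility. A finite chain with a positive stationary distribution splits into closed communicating classes. Suppose that some $T_k$ has a class $F\ne T_k$. Let $y$ be obtained from $x$ by conditioning $x_k$ on $F$. Then $y_i^\top Q_i=0$ for every $i$.

Fix $i$ and $r\in T_i$, and take the expectation of (2) at $(r,y_{-i})$. The terms of all players other than $i$ vanish, and we find that $Q_i\sum_jP^{ij}y_j=0$. Hence player $i$'s payoff against $y$ is constant on each of her classes.

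It follows that $h_i^{r,t}(y)=0$ whenever $\lambda_i(r,t)>0$; for $r\notin T_i$ this is trivial. All other constraints are strict at $z^*$. So $(1-\varepsilon)z^*+\varepsilon y$ is a correlated equilibrium for small $\varepsilon>0$. Its $k$th marginal differs from $x_k$, a contradiction. Q.E.D.

*Proof of Theorem 2.* **(a) implies (b).** We show that any correlation between neighbors identifies a perturbation that destroys the collapse. Let $z$ be a correlated equilibrium. By Lemma 4 its marginals are $x$. Put
$$c_{ij}(r,s)=\frac{z_{ij}(r,s)}{x_i^rx_j^s}-1$$
on $T_i\times T_j$, and $c_{ij}=0$ elsewhere. Add $\varepsilon c_{ij}$ to $p^{ij}$ for every ordered pair of neighbors. Payoffs against $x$ do not change. So for small $\varepsilon>0$ the new game has $x$ as a regular equilibrium, and by (a) it collapses.

Apply Lemma 4 to the new game, obtaining rates $\lambda$ and generators $Q_i$. Let $\Gamma_\lambda$ be the gain of these rates in the *original* game. Their gain in the new game vanishes on $T$, so
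$$0=\mathbb E_z\Gamma_\lambda+\varepsilon\sum_i\sum_{j\sim i}\mathbb E_z\big[(Q_ic_{ij})(s_i,s_j)\big].\tag{4}$$
The first term is nonpositive by (1). For the others, stationarity of $x_i$ gives
$$\begin{aligned}
\mathbb E_z\big[(Q_ic_{ij})(s_i,s_j)\big]&=\sum_{r,s}x_i^rx_j^s\,\big(1+c_{ij}(r,s)\big)\,(Q_ic_{ij})(r,s)\\
&=-\frac12\sum_sx_j^s\sum_{r\ne t}x_i^r\lambda_i(r,t)\,\big(c_{ij}(t,s)-c_{ij}(r,s)\big)^2\le0 .
\end{aligned}$$
Thus every term of (4) is zero. By irreducibility, each function $c_{ij}(\cdot,s)$ is constant on $T_i$. Its mean under $x_i$ is zero, so $c_{ij}=0$.

**(b) implies (c).** The matrix $A$ is rigid by Lemma 1. The game collapses, so Lemma 4 supplies $\lambda$ and $z^*$. The covariances of $z^*$ are zero, so $h_i^{r,t}(z^*)=0$ for $r,t\in T_i$. The corresponding rates are therefore positive, and $\lambda$ is a certificate.

**(c) implies (a).** Let $\lambda$ be a certificate with generators $Q_i$, and let $K\in\ker\Phi_A$ be given by Lemma 2. Consider a nearby game, with interaction matrix $A'$ and regular equilibrium $x'$ on $T$. Since $\Phi_A$ is onto, so is $\Phi'=\Phi_{A'}$. Set
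$$K'=K-\Phi'^\top(\Phi'\Phi'^\top)^{-1}\Phi'K,\qquad Q_i'=(I-\mathbf 1x_i'^\top)K_i'\Pi_i .$$
Then $\Phi'K'=0$, $Q_i'\mathbf 1=0$, $x_i'^\top Q_i'=0$, and $\Pi_iQ_i'$ restricts to $K_i'$.

As the perturbation tends to zero, $K'\to K$, and so $Q_i'\to Q_i$ by (3). Hence the off-diagonal entries of $Q_i'$ are positive for small perturbations. Use them as the rates within $T_i$, and keep all other rates unchanged. The new gain is zero on $T$ by Lemma 2, and positive outside $T$ by continuity. So the nearby game has a certificate, and it collapses by Lemma 3. Q.E.D.

**Zero-sum games.** In a zero-sum game, the bilinear function $B(y,y')=\sum_ip_i(y_i,y'_{-i})$ vanishes whenever $y=y'$ is a mixed profile. Evaluating it at midpoints gives $B(y,y')=-B(y',y)$. Taking differences of profiles, we see that $A^\top=-A$ for every $T$.

COROLLARY 1. *A zero-sum game with a regular equilibrium is robust if and only if $A$ is rigid, and this holds if and only if neighbors play independently in every correlated equilibrium.*

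PROOF. The rates $\lambda_i(r,t)=x_i^t$ have gain
$$B(x,\bar s)=-B(\bar s,x)=\sum_i\big[p_i(x)-p_i(s_i,x_{-i})\big].$$
By regularity they form a certificate. Now apply Lemma 3 and Theorem 2. Q.E.D.

*Remark.* Suppose that each player in a zero-sum game has two strategies. A stress then amounts to a circulation, with flow $A_{ij}C_{ji}$ from $i$ to $j$, on the network of randomizing players. So when the $A_{ij}$ between these players are nonzero, rigidity says that they induce a forest. With more strategies, even a tree can carry a stress.

**Recognizing robust games.** For a zero-sum game with rational payoffs and a regular equilibrium, robustness can be decided in polynomial time. One finds $x$ with the linear program of [6] and computes the rank of $\Phi_A$. The same is true for any rational polymatrix game with a completely mixed regular equilibrium. There $x$ solves a linear system, and Lemma 2 turns the search for a certificate into a linear program of polynomial size.

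## 4. A reduction to Gabriel's theorem.

We first determine which patterns occur. Call $d$ a *degree vector* if there are integers $m_e\ge0$, for $e\in E$, with $d_i=\sum_{e\ni i}m_e$ for all $i$. All sets of games considered below are semialgebraic, and hence measurable.

LEMMA 5.

(a) *Almost every game in $\mathcal P$, and almost every game in $\mathcal Z$, has only regular equilibria.*

(b) *An invertible skew-symmetric interaction matrix of pattern $d$ exists if and only if $d$ is a degree vector.*

(c) *For any $T$, every skew-symmetric interaction matrix $A$ of the same pattern arises from a zero-sum game. If $A$ is invertible, the game can be chosen to have a regular equilibrium with support $T$.*

PROOF. (a) Given $b\in\prod_i\mathbb R^{S_i}$, let a fixed neighbor of each player $i$ pay her $b_i(s_i)$. This translation preserves both $\mathcal P$ and $\mathcal Z$, and a payment does not affect the incentives of its payer. Fix a game and a support $T$.

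If $A$ is singular, an equilibrium with support $T$ exists only when $(\Pi_ib_i|_{T_i})_i$ lies in a fixed translate of the image of $A$. If $A$ is invertible, the restrictions $b_i|_{T_i}$ determine the only candidate equilibrium. A tie with a strategy $t\notin T_i$ then determines $b_i(t)$. In both cases the bad vectors $b$ form a null set. There are finitely many supports, so Fubini's theorem gives the claim.

(b) Choose an orthonormal basis of each $U_i$. An invertible skew-symmetric matrix has a nonzero Pfaffian. A nonzero term of the Pfaffian pairs up the basis vectors so that paired vectors belong to neighbors. Let $m_e$ count the pairs across $e$.

Conversely, identify $U_i$ with $\bigoplus_{e\ni i}\mathbb R^{m_e}$. For $e=[i,j]$, let $A_{ij}$ be the identity between the two copies of $\mathbb R^{m_e}$ and zero elsewhere, and let $A_{ji}=-A_{ij}^\top$.

(c) Let $p^{ij}$ equal $A_{ij}$ on $T_i\times T_j$ and zero elsewhere. In addition, let a player who chooses a strategy outside $T_i$ pay one unit to a fixed neighbor. The uniform distributions on the sets $T_i$ form an equilibrium, which is regular if $A$ is invertible. Q.E.D.

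**A quadratic form.** For a multigraph $H$ without loops, let
$$q_H(m)=\sum_{\text{nodes }u}m_u^2-\sum_{\text{edges }[u,v]}m_um_v .$$

LEMMA 6. *Suppose that a robust game has a regular equilibrium of pattern $d$. Then $q_H(d)\ge1$ for every induced subgraph $H$ of $G$ on which $d$ is not identically zero.*

PROOF. By Theorem 2, $A$ is rigid. Its restriction to $H$ is also rigid, since a stress on $H$ extends by zero to a stress on $G$. So the map $\Phi$ of the restriction is onto, and its kernel has dimension $q_H(d)$. The game has a certificate, which by Lemma 2 supplies an element $(K_i)_{i\in H}$ of this kernel. By (3), $K_i\ne0$ whenever $d_i\ge1$. Q.E.D.

The link graph enters through the following identity. If $d_i=\sum_{e\ni i}m_e$, then
$$\begin{aligned}
q_G(d)&=\sum_{e=[i,j]}\big[m_e(d_i+d_j)-d_id_j\big]\\
&=\sum_{e=[i,j]}\big[m_e^2-(d_i-m_e)(d_j-m_e)\big]=q_{L(G)}(m).
\end{aligned}\tag{5}$$

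We use two classical facts about a finite multigraph $H$ without loops (Gabriel [11]; Bernstein, Gelfand, and Ponomarev [4]).

(G1) If some component of $H$ is not a Dynkin diagram, then $q_H(m)\le0$ for some nonzero vector $m$ of nonnegative integers.

(G2) Suppose that all components are Dynkin diagrams. Fix an orientation of $H$ and a vector $m$ of nonnegative integers. Consider the families of linear maps $N_{gf}:\mathbb R^{m_f}\to\mathbb R^{m_g}$, one for each arc $f\to g$. The group $\prod_fGL(m_f,\mathbb R)$ acts on these families by change of basis, and it has finitely many orbits.

In (G2), some orbit has positive measure. By Sard's theorem, the differential of its orbit map is onto at some point. That is, there is a family $N$ for which the linear map
$$(k_f)_f\longmapsto\big(k_gN_{gf}-N_{gf}k_f\big)_{f\to g},\qquad k_f\in\mathbb R^{m_f\times m_f},\tag{6}$$
is onto.

LEMMA 7. *If every component of $L(G)$ is a Dynkin diagram, then every degree vector is the pattern of a rigid skew-symmetric interaction matrix.*

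PROOF. We saw in §2 that $G$ is a tree. Let $V_1,V_2$ be its bipartition, and write each edge as $e=[i,j]$ with $i\in V_1$ and $j\in V_2$. Orient each link arising from $e$ from its edge $f$ at $i$ to its edge $g$ at $j$. Given $m$, choose $N$ so that (6) is onto.

Identify $U_i$ with $\bigoplus_{e\ni i}\mathbb R^{m_e}$. For $e=[i,j]$, split both $U_i$ and $U_j$ into the summand $\mathbb R^{m_e}$ and the sum of the others. In this splitting, set
$$A_{ji}=\begin{pmatrix}I&0\\0&\varepsilon N_e\end{pmatrix},\qquad A_{ij}=-A_{ji}^\top .$$
Here $N_e$ is the block matrix $(N_{gf})$, with $f\ne e$ ranging over the edges at $i$ and $g\ne e$ over the edges at $j$.

After replacing $K_i$ by its transpose for $i\in V_1$, the component of $\Phi_A(K)$ on $e$ is, up to transposition, $K_jA_{ji}-A_{ji}K_i$. In the same splitting, write
$$K_i=\begin{pmatrix}a&b\\c&k\end{pmatrix},\qquad K_j=\begin{pmatrix}a'&b'\\c'&k'\end{pmatrix}.$$
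Then
$$K_jA_{ji}-A_{ji}K_i=\begin{pmatrix}a'-a&\varepsilon b'N_e-b\\c'-\varepsilon N_ec&\varepsilon(k'N_e-N_ek)\end{pmatrix}.$$
For $\varepsilon>0$, dividing the lower right block by $\varepsilon$ does not affect surjectivity. The rescaled map converges, as $\varepsilon\to0$, to the map with components
$$\begin{pmatrix}a'-a&-b\\c'&k'N_e-N_ek\end{pmatrix}.\tag{7}$$
Surjectivity is an open condition, so it suffices to show that (7) is onto.

As $e$ varies, the blocks $b$ list each off-diagonal block of each $K_i$, $i\in V_1$, exactly once. The blocks $c'$ do the same for $V_2$, and $a,a'$ are the two diagonal blocks indexed by $e$. So the first three blocks of (7) can be prescribed arbitrarily, on all edges at once.

Now take every $K_i$ to be block diagonal, with the same block $k_e$ at both ends of each edge $e$. The first three blocks of (7) then vanish, and the lower right blocks together form the map (6), which is onto. Adding the two kinds of solutions gives an arbitrary value of (7). Q.E.D.

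*Proof of Theorem 1.* **(iv) implies (i), (ii), and (iii).** Fix the strategy sets, and let $T$ be a support whose pattern is a degree vector. By Lemmas 7 and 5(c), some zero-sum game has a rigid interaction matrix on $T$. Rigidity is the nonvanishing of some maximal minor of $\Phi_A$, and these minors are polynomials on $\mathcal Z$. Hence almost every zero-sum game is rigid on all such supports simultaneously.

By Lemma 5(a) and (b), almost every zero-sum game has a regular equilibrium $x$ whose support is among them. Corollary 1 gives (i) and (ii). For these games, Theorem 2(b) gives
$$\mathbb E_z[p_i\mid s_i=r]=p_i(r,x_{-i})=p_i(x)$$
for every correlated equilibrium $z$ and every $r\in T_i$. This is (iii).

**If (iv) fails, so do (i), (ii), and (iii).** By (G1) and (5), some nonzero degree vector $d$ has $q_G(d)\le0$. Take any strategy sets with $|S_i|>d_i$. By Lemma 5(b) and (c), there is a nonempty open set $\mathcal O\subset\mathcal Z$ of games with a regular equilibrium of pattern $d$. By Lemma 6, none of them is robust. By Corollary 1, each has a correlated equilibrium in which two neighbors are dependent. So (i) and (ii) fail.

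We finish by showing that almost no game in $\mathcal O$ has interim values. Let $\mathcal N\subset\mathcal Z$ be the subspace of games in which each $p^{ij}(s_i,s_j)$ depends only on $s_j$. Adding an element of $\mathcal N$ does not change the correlated equilibria.

Fix $p\in\mathcal O$ and a correlated equilibrium $z$ of $p$ with a nonzero covariance $C_{ij}(r,s)$. Since (iv) fails, $G$ is not a single edge. So one endpoint of $[i,j]$, say $j$, has another neighbor $k$. Add $\mathbf 1\{s_j=s\}$ to $p^{ij}$ and subtract it from $p^{kj}$. This is a translation by an element of $\mathcal N$, and it changes
$$\mathbb E_z[p_i\mid s_i=r]-\mathbb E_zp_i$$
by $C_{ij}(r,s)/x_i^r\ne0$. The displayed quantity is therefore a nonconstant affine function on $p+\mathcal N$, and it vanishes at every game in $p+\mathcal N$ that has interim values. By Fubini's theorem, the games with interim values form a null subset of $\mathcal O$. Q.E.D.

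## 5. A doubling law.

On a network outside the list, robustness depends on how many strategies the players use. The most important case is the complete network, where a perturbation may involve any pair of players.

THEOREM 3. *Let $k\ge2$.*

(a) *For any network and strategy sets, the following holds outside a null subset of $\mathcal P$. If the game collapses, then its Nash equilibrium is unique; and if $k$ pairwise adjacent players randomize in it, then one of them uses at least $2^{k-2}+1$ strategies.*

(b) *Let $G$ be complete with at least $k$ nodes, and let each player have at least $2^{k-2}+1$ strategies. Then some zero-sum game has a neighborhood in $\mathcal P$ in which every game collapses and has an equilibrium with exactly $k$ randomizing players.*

The lower bound rests on an inequality for integer sequences.

LEMMA 8. *Let $k\ge2$, and let $1\le d_1\le\dots\le d_k$ be integers. Suppose that $q_t:=\sum_{i\le t}d_i^2-\sum_{i<j\le t}d_id_j\ge1$ for every $t\le k$. Then $d_k\ge2^{k-2}$.*

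PROOF. The case $k=2$ is trivial, and for $k=3$ the hypothesis excludes $(1,1,1)$. So let $k\ge4$. Put
$$\sigma_t=d_1+\dots+d_t,\qquad\psi_t=\sigma_t-\frac{q_t-1}{\sigma_t}.$$

We first show that $\psi_{t+1}\ge2\psi_t$ for $t<k$. Let $\gamma=(q_t-1)/\sigma_t^2$ and $\xi=d_{t+1}/\sigma_t$. From $0<2q_{t+1}=3\sum_{i\le t+1}d_i^2-\sigma_{t+1}^2$ we get $\sigma_{t+1}<3d_{t+1}$. Also $q_{t+1}=q_t+d_{t+1}(d_{t+1}-\sigma_t)\ge1$. Thus
$$\xi>\tfrac12,\qquad\gamma\ge0,\qquad\gamma\ge\xi(1-\xi).\tag{8}$$
We have $\psi_t=\sigma_t(1-\gamma)$ and $\psi_{t+1}=\sigma_t(1-\gamma+3\xi)/(1+\xi)$. So we need $3\xi\ge(1-\gamma)(1+2\xi)$. For $\xi\ge1$, this follows from $\gamma\ge0$. For $\xi<1$, it follows from (8) and
$$3\xi-(1-\xi+\xi^2)(1+2\xi)=(2\xi-1)(1-\xi^2)\ge0 .$$
Since $\psi_2=(3d_1d_2+1)/(d_1+d_2)\ge2$, we conclude that $\psi_t\ge2^{t-1}$ for $t\ge2$.

It remains to show that $d_k\ge2\psi_{k-2}$. Take $t=k-2$ above, and let $\eta=d_k/\sigma_t\ge\xi$. Suppose that $\eta<2(1-\gamma)$. Then
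$$0\le\frac{q_k-1}{\sigma_t^2}=\gamma+\xi^2-\xi+\eta^2-\eta(1+\xi)<(1-\xi)(\eta-\xi)-(2-\eta)\big(\eta-\tfrac12\big).$$
Because $\tfrac12<\eta<2$, this forces $\xi<1$. By (8), we then have $\eta<2(1-\xi+\xi^2)\le1+\xi$. So $0<1-\xi<2-\eta$ and $0\le\eta-\xi<\eta-\tfrac12$. The right side of the last display is then negative, a contradiction. Q.E.D.

*Proof of Theorem 3.* (a) The set of collapsing games is semialgebraic by the Tarski–Seidenberg theorem, so it differs from its interior by a null set (see Basu, Pollack, and Roy [3]). Together with Lemma 5(a), this shows that outside a null set every collapsing game is robust and has a regular equilibrium. The equilibrium is unique by Lemma 4. Order the $k$ players by support size. Lemma 6, applied to the first $t$ of them for each $t$, verifies the hypothesis of Lemma 8.

(b) Let $d_1=1$, let $d_i=2^{i-2}$ for $2\le i\le k$, and let $d_i=0$ for $i>k$. Then $d_i=\sum_{j<i}d_j$ for $2\le i\le k$. In particular $d$ is a degree vector, with $m_{[j,k]}=d_j$ for $j<k$.

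Choose a skew-symmetric interaction matrix $A$ of pattern $d$ that is invertible, and for which each square block row $(A_{ij})_{j<i}$, $2\le i\le k$, is invertible. This is possible because each requirement is the nonvanishing of a nonzero polynomial; for the first one, use Lemma 5(b). The stress equation of player $k$ forces $C_{jk}=0$ for all $j$. The equation of player $k-1$ then forces $C_{j,k-1}=0$, and so on. Thus $A$ is rigid.

By Lemma 5(c) and Corollary 1, there is a robust zero-sum game with a regular equilibrium of pattern $d$. All nearby games collapse and have a regular equilibrium of the same pattern. Q.E.D.

## 6. Discussion.

If a minmax theorem is understood as the collapse of correlated equilibria, then Theorem 2 describes all polymatrix games that have one, up to a null set. It also identifies the relevant notion of equivalence. By (2), the edge payoffs $-Q_iP^{ij}$ of a robust game with a regular equilibrium form a zero-sum polymatrix game on the support. When $Q_i$ is a positive multiple of $\mathbf 1x_i^\top-I$, this transformation only rescales player $i$'s payoff and subtracts a term that she does not control. Other generators give more games, as Example 1 shows. On the networks of Theorem 1, they give enough to fill a neighborhood of almost every zero-sum game.

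Our results concern exact collapse of correlated equilibria, under perturbations that keep the network fixed. We make no robustness claim for coarse correlated equilibria. When a zero-sum game is not robust, the marginals of the correlated equilibria of nearby games are still approximate Nash equilibria, by continuity.

Two questions remain open. How large is the neighborhood of a robust zero-sum game in which collapse persists, in terms of the size and conditioning of the game? And is there a combinatorial description of all the patterns that robust games can have on an arbitrary network? Theorems 1 and 3 address the two extremes, where every degree vector is allowed and where the randomizing players are all adjacent.
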